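\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Manipulating efficient improvements]{Manipulating Efficient Improvements of Deferred Acceptance in Large Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No Pareto efficient mechanism that improves on the Student Optimal Stable Mechanism (SOSM) is strategyproof. We ask how many students, given complete information, can profit from a misreport in a large market. There are $n$ students and $m\ge n$ one-seat schools, and priorities are independent lotteries. Preference lists are independent, and the chances of any two schools to come next on a list differ by a bounded factor. Put $L=\sum_{r=m-n+1}^m 1/r$. For large $L$ we show that the least expected share of manipulators, over all efficient improvements of SOSM, lies between two negative powers of $L$. For bounded $m/n$ this share vanishes if and only if $m/n\to1$, and for $m=n$ it is $(\log n)^{-\Theta(1)}$. The upper bound comes from a polynomial time mechanism that, at every profile, is efficient and leaves nobody worse off than under SOSM. In contrast, with uniform preferences and bounded $m/n$, the Efficiency Adjusted Deferred Acceptance Mechanism with full consent can be manipulated by a constant share of the students, however large the market.
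\end{abstract}

\maketitle

\section{Introduction}

A district that assigns seats by the Student Optimal Stable Mechanism (SOSM) \cite{GS62,AS03} obtains a stable matching and gives families no reason to lie. The price is efficiency: in large balanced random markets almost all students could be moved to better schools at once, with nobody harmed \cite{OZAZ}. Kesten's Efficiency Adjusted Deferred Acceptance Mechanism (EADAM) \cite{Ke10} is the best known remedy. Aksoy, Azzam, Coppersmith, Glass, Karaali, Zhao and Zhu \cite{A11} consider the whole family of remedies. Their Trading Adjusted Deferred Acceptance Mechanism (TADAM) lets cliques of students exchange their SOSM seats, and it can reach every efficient matching that dominates the SOSM outcome.

However the cliques are chosen, strategyproofness is lost \cite{Ke10}. Aksoy et al.\ suggest that this loss matters less as the district grows, and they leave the choice among the outcomes to the district. We take these two points together. \textit{Can the outcome be chosen so that, in a large market, almost no student has anything to gain from misreporting?}

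We answer this for random markets with one-seat schools, independent priority lotteries, independent preference lists that are close to uniform in the sense of Definition \ref{D:regular}, and between one and a bounded number of seats per student. The answer is yes exactly when the share of spare seats tends to zero. Even then the share of manipulators falls only at a polylogarithmic rate. The choice of mechanism is essential: under EADAM with full consent and uniform preferences, the share stays bounded away from zero.

The results are stated in \S\ref{SS:Results}. In \S\ref{S:Lower} we exhibit a manipulation that every efficient improvement allows. In \S\ref{S:Reach} we bound how much of the SOSM outcome one student can alter. We use this in \S\ref{S:Upper} to construct a mechanism that few students can manipulate. EADAM is treated in \S\ref{S:EADAM}. Two routine estimates are proved in the Appendix.

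\subsection{Notation and basic terms used}

The students are $I=\{1,\dots,n\}$. The set $S$ consists of $m\ge n$ schools with one seat each. Each student reports a strict ranking of all schools, her {\bf list}. Student $i$ has a {\bf score} $u(i,s)\in[0,1]$ at school $s$, and a \textit{lower} score means a higher priority. We write $M[i]$ for the school of $i$ under a matching $M$, and $M[X]$ for the schools of a set $X$ of students.

A matching {\bf violates the priority} of $i$ at $s$ if she prefers $s$ to her own school and has a lower score there than its holder. It is {\bf stable} if it violates no priority and nobody prefers a vacant school to her own. It is {\bf efficient} if no other matching is weakly better for all students. Its {\bf preference index} \cite{A11} is, up to an additive constant, the sum of the ranks that students give to their schools.

\begin{definition}\label{D:regular}
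Let $\kappa\ge1$. A random market is {\bf $\kappa$-regular} if all lists and all scores are independent, the scores are uniform on $[0,1]$, and the following holds. Given any initial segment of a student's list, the probabilities that any two unlisted schools come next differ by a factor of at most $\kappa$.
\end{definition}

The case $\kappa=1$ is the {\bf uniform market}. Logit preferences with student-specific weights in $[1,\kappa]$ are another example. When $d$ schools are unlisted, each comes next with probability between $1/(\kappa d)$ and $\kappa/d$. For fixed disjoint sets of schools $Z,T$, looking at the first entry that falls in $Z\cup T$ gives
\begin{equation}\label{E:race}
\Pr(\text{a given student ranks some school of $Z$ above all of $T$})\le \kappa|Z|/|T|.
\end{equation}

The tightness of the market is measured by
\[
L=\frac1{m-n+1}+\dots+\frac1m,\qquad\text{so that}\qquad
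\log\frac{m+1}{m-n+1}\le L\le 1+\log\frac m{m-n+1}.
\]
In particular $m\ge e^{L-1}$ and $m-n+1\le me^{1-L}$. Thus when $L$ is large, $n$ is large and $m\le 2n$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

\subsection{Background}

SOSM is computed by deferred acceptance (DA). In each round every student who is not held applies to the next school on her list, and every school holds its best applicant so far. For $J\subseteq I$, let $M_J$ be the outcome when only the students in $J$ take part. We use three standard facts \cite{GI89,RS90}.
\begin{itemize}
\item[(F1)] Applications may be made one at a time, in any order, without changing the set of applications or the outcome. Among stable matchings, the outcome is the best for each student and gives each school its lowest-priority holder.
\item[(F2)] All stable matchings of a problem fill the same schools.
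\item[(F3)] Removing students or adding schools leaves each remaining student weakly better off under DA.
\end{itemize}

That improving on SOSM costs strategyproofness was shown by Kesten \cite{Ke10} and by Abdulkadiro\u{g}lu, Pathak and Roth \cite{APR09}; see \cite{AM19,Pa26} for extensions. The known positive results for such improvements limit what students know or how they reason. They include truth-telling under symmetric information \cite{Ke10,Re22}, the absence of obvious manipulations \cite{TM20}, and regret-free truth-telling \cite{CM24}. Che and Tercieux \cite{CT19} give a mechanism that is approximately efficient, stable and Bayesian incentive compatible in large markets, but it does not guarantee students their SOSM schools. Ortega, Ziegler, Arribillaga and Zhao \cite{OZAZ} show that in large balanced markets all efficient improvements help almost everyone, and propose manipulability as a criterion for choosing among them.

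\subsection{An evaluation criterion and the main results}\label{SS:Results}

An {\bf efficient improvement} is a mechanism whose outcome, at every profile of reports and priorities, is efficient and weakly better than the SOSM outcome for every student. These are exactly the rules for selecting an outcome of TADAM \cite{A11}. A student {\bf can manipulate} a mechanism at a profile if some false list earns her a strictly better school while the others are truthful. We write $v(\mathcal M)$ for the expected share of students who can manipulate $\mathcal M$. This is the criterion used for stable mechanisms in \cite{IM05,KP09}. It allows the student to know all lists and priorities.

\begin{theorem}\label{T:Upper}
For every $\kappa$ there is a deterministic, polynomial time efficient improvement $\mathcal M$ such that, in every $\kappa$-regular market with $L\ge2$,
\[ v(\mathcal M)\le C\,L^{-1/(3\kappa+3)}\log L. \]
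\end{theorem}

\begin{theorem}\label{T:Lower}
In every $\kappa$-regular market with $3\le n\le m$, every efficient improvement $\mathcal M$ has
\[ v(\mathcal M)\ge c\,(n/m)^2(1+L)^{-3}. \]
\end{theorem}

\begin{theorem}\label{T:EADAM}
In the uniform market with $3\le n\le m$, EADAM with full consent has $v\ge c\,(n/m)^2$, where $c>0$ is an absolute constant.
\end{theorem}

The first two theorems and the bounds on $L$ give the following.

\begin{cor}
Fix $\kappa$, and take $\kappa$-regular markets with $n\to\infty$ and $m/n\ge 1$ bounded. The least value of $v$ over all efficient improvements tends to zero if and only if $m/n\to1$. If $m=n$, this value is $(\log n)^{-\Theta(1)}$.
\end{cor}

\section{A manipulation that no efficient improvement avoids}\label{S:Lower}

We begin with three students $i,j,k$ and three schools $s,t,x$:
\[
\begin{array}{lcl}
i: s\succ x\succ t &\qquad& s: j\succ i\succ k\\
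j: t\succ s\succ x && t: i\succ k\succ j\\
k: t\succ s\succ x && x: \text{arbitrary}
\end{array}
\]
SOSM sends $k$ to $t$, $j$ to $s$ and $i$ to $x$, and this is already efficient. Now let $i$ report $s\succ t\succ x$. The problem becomes Roth's example of an inefficient stable matching \cite{Ro82}: SOSM sends $i$ to $t$ and $j$ to $s$. These two form a clique, every efficient improvement must let them trade, and $i$ obtains her first choice. We show that this situation is not too rare inside a large market.

\begin{proof}[Proof of Theorem \ref{T:Lower}]
Fix distinct students $i,j,k$ and distinct schools $s,t$. Condition on the event that $i$'s list begins with $s$, $j$'s with $t,s$, and $k$'s with $t$. This event has probability at least $1/(\kappa^4m^3(m-1))$.

Consider two auxiliary runs of DA in which $s$ and $t$ reject everybody. The first has the students $I\setminus\{j,k\}$ and the second has $I\setminus\{i,j\}$. Let $X$ be the set of students other than $i,j,k$ who apply to $s$ or $t$ in either run. Suppose $d$ of the other $m-2$ schools are vacant. Then an application by a student other than $i,j,k$ is at most $2\kappa/d$ times as likely to go to $s$ or $t$ as to fill one of these vacancies. In each run, $d$ leaves each of the values $m-2,\dots,m-n+1$ once. Hence $\E|X|\le4\kappa L$.

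Let $\mathcal E$ be the event that $i$ does not apply to $t$ in the first run. Let her enter that run last, and choose a school $x\ne s,t$ that is vacant when she enters. Any application to $x$ ends the run, so $\mathcal E$ holds if she ranks $x$ above $t$. Thus $\Pr(\mathcal E)\ge1/(1+\kappa)$.

Let $\mathcal E'$ be the event that, within $X\cup\{i,j,k\}$, student $j$ has the best score at $s$, while $i$ has the best and $k$ the second best score at $t$. The auxiliary runs do not use the scores at $s$ and $t$. So by Jensen's inequality, applied conditionally on $\mathcal E$,
\[
\Pr(\mathcal E\cap\mathcal E')\ge\E\big[1_{\mathcal E}(|X|+3)^{-3}\big]\ge\frac{\Pr(\mathcal E)^4}{(4\kappa L+3)^3}.
\]

Suppose both events hold. With true lists, let $k$ and $j$ apply first. They are held at $t$ and $s$, and DA then follows the first auxiliary run without displacing them. Any matching that is weakly better for both keeps $k$ at $t$, and therefore keeps $j$ at $s$. So $i$ does not get $s$.

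If instead $i$ reports a list beginning with $s,t$, she is rejected at $s$ and displaces $k$ at $t$. DA then follows the second run and ends with $i$ at $t$ and $j$ at $s$. Any matching that is weakly better for both gives them the schools $s$ and $t$, and an efficient one gives $s$ to $i$. So $i$ can manipulate.

For fixed $i$, these events are disjoint for different $(j,k,s,t)$. Indeed $s$ is $i$'s first choice, $j$ is its SOSM holder, $t$ is $j$'s first choice, and $k$ is its SOSM holder. Summing over the $(n-1)(n-2)m(m-1)$ choices proves the theorem.
\end{proof}

\section{The reach of one student}\label{S:Reach}

The accomplices of \cite{Hu06,A11} change the SOSM schools of other students by changing their own lists. A mechanism that guarantees everyone her SOSM school inherits this dependence, so we must bound it. We estimate cutoffs in \S\ref{SS:Cut} and count stable partners in \S\ref{SS:Partners}. In \S\ref{SS:Reach} we show that all possible reports of one student, taken together, affect few others. Structural results on the effect of one report appear in \cite{DPT24,GT24}.

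In this section and the next, the market is $\kappa$-regular and $L$ is large in terms of $\kappa$. We reveal list entries and scores only as they are needed.

\subsection{Cutoffs}\label{SS:Cut}

The {\bf cutoff} $\theta_s$ of a school is the score of the student it holds, or $1$ if it is vacant. Put $\Theta=\sum_s\theta_s$. Cutoffs only fall as DA proceeds.

\begin{lemma}\label{L:Cut}
Run DA on a fixed set $J\subseteq I$.
\begin{itemize}
\item[(a)] The expected number of applications is at most $\kappa mL$. For $y\le 1$, the expected number of final cutoffs below $y$ is at most $\kappa mLy$.
\item[(b)] There is $\lambda_0=\lambda_0(\kappa)$ with the following property. If $|J|\ge n-2$ and $\lambda_0\le\lambda\le L$, then $\E\Theta^2\le Cm^2/\lambda^2$ after $\lceil e^{\lambda/2}\rceil$ rounds, and hence also at the end.
\item[(c)] In the setting of (b), let $j\notin J$ and $r\le m/2$. The probability that $j$'s score is below the cutoff at one of her first $r$ choices is at most $Cr/\lambda$.
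\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the coupon collector bound \cite{Kn76}. While $d$ schools are vacant, each application fills one of them with probability at least $d/(\kappa m)$, and $d\ge m-n+1$ until the run ends. Each application has a fresh score, which is below $y$ with probability $y$. Part (b) is proved in the Appendix. For (c), each of $j$'s first $r$ entries is any given school with probability at most $2\kappa/m$. So the probability in question is at most $2\kappa r\,\E\Theta/m$.
\end{proof}

\subsection{Stable partners}\label{SS:Partners}

Fix a student $i$ and put $N=M_{I\setminus\{i\}}$. For the rest of this section, $\theta_s$ and $\Theta$ refer to $N$, and $\mathcal F$ is the record of the applications and scores in the run that produces $N$. At least one school is vacant under $N$. Let $Q$ be the number of student--school pairs that occur in some stable matching of the problem without $i$, but not in $N$. The next argument is that of \cite{KMP90,IM05}.

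\begin{lemma}\label{L:Q}
$\E[Q\mid\mathcal F]\le\kappa\Theta$.
\end{lemma}

\begin{proof}
Fix an occupied school $s$ and a vacant school $x$. Continue DA from $N$ as follows. School $s$ dismisses its holder and rejects all later applicants, and the other schools behave as usual. Stop at the first application to a vacant school.

Let $M$ be a stable matching that gives $s$ to a student $j$ other than its $N$-holder. By (F2) and stability, the last applicant has been rejected by her $M$-school. Consider the first time in the whole run that a student is rejected by her $M$-school. This cannot be an ordinary rejection in favor of a better applicant. That applicant has not been rejected by her own $M$-school, so $M$ would violate her priority. Hence it is a rejection of $j$ by $s$ during the continuation. So $j$ applies to $s$ during the continuation, and $u(j,s)<\theta_s$ by (F1).

Each application in the continuation is at most $\kappa\theta_s$ times as likely to go to $s$ with a score below $\theta_s$ as to go to $x$. Since $x$ receives at most one application, the expected number of such students $j$ is at most $\kappa\theta_s$. Now sum over $s$.
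\end{proof}

\subsection{The reach is small}\label{SS:Reach}

The {\bf reach} $R_i$ is the set of students $j\ne i$ whose SOSM school differs from $N[j]$ for \textit{some} report of $i$. It does not depend on $i$'s true list.

\begin{theorem}\label{T:Reach}
In a $\kappa$-regular market with $L$ large, $\E|R_i|\le CmL^{-1/3}$.
\end{theorem}

\begin{proof}
We follow, in one process, all the rejection chains that $i$ could start. The process eliminates rotations \cite{GI89} in the manner of Ashlagi, Kanoria and Leshno \cite{AKL17}, which resembles Wilson's spanning tree algorithm \cite{Wi96}.

\textit{The process.} We maintain a stable matching $M$ of the problem without $i$, initially $N$, and a set of arrows, initially empty. The {\bf arrow} of an occupied school $s$ points to the first school after $s$ on its holder's list at which her score is below the current cutoff. Such a school exists, because she ranks every vacant school below $s$. To draw the arrow we reveal further entries of her list and their scores, one {\bf draw} at a time, until a draw {\bf succeeds}.

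Let $B$ be the set of occupied schools $t$ with $u(i,t)<\theta_t$. Then $\E[|B|\mid\mathcal F]\le\Theta$. For each $t\in B$ in turn, repeat the following steps.
\begin{itemize}
\item \underline{Step 1}: Follow the arrows from $t$. If they lead to a vacant school, $t$ is finished. Otherwise they end at an occupied school without an arrow. Draw its arrow.
\item \underline{Step 2}: If this closes a cycle, move each holder on the cycle along her arrow, and erase the arrows of the cycle. Also erase any arrow into the cycle whose student no longer beats the new cutoff.
\end{itemize}
In Step 2 every school on the cycle gets a better holder, and the movers skip only schools whose cutoffs they fail. So $M$ stays stable and cutoffs only fall. In particular, a draw that failed never needs to be reconsidered. Each cycle creates a new pair counted by $Q$, so there are at most $Q$ cycles.

At all times, a school with an arrow either leads to a vacant school, in which case its arrow is permanent, or lies on the path from the current $t$. Call a successful draw a {\bf hit} if its target has an arrow. A hit finishes $t$ or closes a cycle, so there are at most $|B|+Q$ hits. From now on $M$ is the final matching and $F$ is the set of schools with an arrow at the end. Then $B\subseteq F$, and every school of $F$ leads to a vacant school.

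\textit{Every $j\in R_i$ has $M[j]\ne N[j]$ or $M[j]\in F$.} Take any report of $i$. Let $t$ be the first school on it that is vacant or at which she beats the cutoff of $M$. Then $t$ is vacant or lies in $B$. Give $t$ to $i$, and move each holder on the path from $t$ along her arrow. As in Step 2, the result $M'$ is stable, now for the problem that includes $i$. By (F1) and (F3), the SOSM school of each $j\ne i$ lies between $M'[j]$ and $N[j]$ on her list. If $M[j]=N[j]\notin F$, these two schools coincide.

\textit{The size of $F$.} Put $\varepsilon=L^{-1/3}$ and $y=L^{-4/3}$. Call a school {\bf open} if its current cutoff is at least $y$. Call a draw {\bf counted} if, just before it, at least $\varepsilon m$ open schools have arrows and at most $\varepsilon m/2$ entries of the student's list have been revealed. For a counted draw, let $p$ be the largest probability of any school to come next. The draw succeeds with probability at most $p\Theta$. It is a hit with probability at least $(p/\kappa)(\varepsilon m/2)y$. Summing over draws, the number $D$ of successful counted draws satisfies
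\[
\E[D\mid\mathcal F]\le\frac{2\kappa\Theta}{\varepsilon my}\,\E[|B|+Q\mid\mathcal F]\le\frac{C\Theta^2L^{5/3}}m .
\]
So $\E D\le CmL^{-1/3}$ by Lemma \ref{L:Cut}(b).

Let $D'$ be the number of students with more than $\varepsilon m/2$ revealed entries at the end. Each draw reaches a vacant school, and so finishes an element of $B$, with probability at least $1/(\kappa m)$. The expected number of draws is therefore at most $\kappa m\,\E\Theta$. Adding the applications that produced $N$ gives $\E D'\le2\kappa(L+\E\Theta)/\varepsilon\le CmL^{-2/3}$.

Order the schools of $F$ that are open at the end by the time at which their final arrows were drawn. Once a school has its final arrow, its holder and cutoff do not change. So each of these schools after the first $\lceil\varepsilon m\rceil$ either got its arrow from a counted draw or has one of the $D'$ students as its holder. A school that is not open at the end either has $\theta_s<y$ or has changed its holder. At most $Q$ schools have changed holders. Altogether,
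\[
|R_i|\le 2Q+|\{s:\theta_s<y\}|+\lceil\varepsilon m\rceil+D+D'.
\]
By the estimates above and Lemmas \ref{L:Cut} and \ref{L:Q}, each term has expectation at most $CmL^{-1/3}$.
\end{proof}

\section{An efficient improvement that few can manipulate}\label{S:Upper}

The idea is to imitate a serial dictatorship, which is strategyproof, for most students. A small group is held back to absorb the adjustments that the SOSM guarantee requires. We describe the mechanism in \S\ref{SS:Desc}, show in \S\ref{SS:Ext} that the adjustments can be made, and prove Theorem \ref{T:Upper} in \S\ref{SS:Inc}. For bounded $L$ the theorem holds for any polynomial time efficient improvement by the choice of $C$, so we continue to assume that $L$ is large.

\subsection{Description of the mechanism}\label{SS:Desc}

Put
\[
\delta=L^{-1/(3\kappa+3)},\qquad a=\lceil\delta m\rceil,\qquad \ell=\lceil L^{1/2}\rceil,\qquad K=\Big\lfloor\frac{\delta\ell}{10\kappa}\Big\rfloor .
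\]
Note that $\delta\ge L^{-1/6}$ and $K\ge cL^{1/3}$. Let $A$ be the last $a$ students. A student's {\bf short list} consists of her first $\ell$ choices.

\begin{itemize}
\item \underline{Round 0}: Compute the SOSM matching $M$.
\item \underline{Round 1}: Students $1,\dots,n-a$ in turn {\bf pick} their favorite school not yet picked. Let $\rho(j)$ be the pick of $j$, and let $U$ be the set of unpicked schools.
\item \underline{Round 2}: Find the largest set $G\subseteq I$ such that for each $j\in G$:
\begin{itemize}
\item[(G1)] $M[j]$ is not on $j$'s short list;
\item[(G2)] $j$'s short list contains at least $K$ schools of $U\cap M[G]$;
\item[(G3)] $M[j]$ is on the short lists of at least $K$ students of $A\cap G$.
\end{itemize}
\item \underline{Round 3}: For $j=1,\dots,n-a$ in turn, {\bf confirm} $j$ if $j\in G$, $\rho(j)\in M[G]$, and every school that she prefers to $\rho(j)$ is the pick of a confirmed student.
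\item \underline{Round 4}: Consider the matchings that are weakly better than $M$ for everyone and give all confirmed students their picks. If there are none, drop the second requirement. Output one with the least preference index, breaking ties by a fixed rule.
\end{itemize}

A union of sets satisfying (G1)--(G3) satisfies them too. So $G$ exists, and it is found by repeatedly deleting students who fail a condition. Round 4 is a minimum cost assignment problem. The mechanism thus runs in polynomial time. It needs $n$, $m$ and $\kappa$, but not the distribution of the lists.

\begin{prop}
This mechanism is an efficient improvement.
\end{prop}

\begin{proof}
Suppose another matching is weakly better for everyone than the output. It is then weakly better than $M$ and has a smaller preference index than the output. This is a contradiction if the second requirement was dropped. Otherwise, note that a confirmed student prefers to her pick only the picks of earlier confirmed students. By induction the other matching also gives all confirmed students their picks, which is again a contradiction.
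\end{proof}

\subsection{The confirmed picks can be honored}\label{SS:Ext}

Let $e(X,Z)$ be the number of pairs $(j,s)\in X\times Z$ with $s$ on the short list of $j$. Put $z_0=\lfloor\delta m/(500\kappa^2)\rfloor$. We call a set $J$ of students {\bf expanding} if, for all $X\subseteq J$ and $Z\subseteq S$,
\begin{itemize}
\item[(E1)] $e(X,Z)\le Kz/4$ whenever $|X|,|Z|\le z\le z_0$, and
\item[(E2)] $e(X,Z)>0$ whenever $|X|,|Z|\ge z_0$.
\end{itemize}
The following is proved in the Appendix.

\begin{lemma}\label{L:Exp}
For each $i$, the set $I\setminus\{i\}$ is expanding with probability at least $1-2/L$.
\end{lemma}

\begin{lemma}\label{L:Hall}
If $I\setminus\{i\}$ is expanding, then all confirmed students receive their picks, whatever $i$ reports.
\end{lemma}

\begin{proof}
We construct a matching that meets both requirements of Round 4. Give $M[j]$ to each $j\notin G$, and give the confirmed students their picks. These picks lie in $M[G]$. By (G2) a confirmed student's pick is on her short list, so by (G1) she prefers it to her SOSM school.

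There remain equally many students of $G$ and schools of $M[G]$, say $d$ of each. They include $A\cap G$ and $U\cap M[G]$. Join each remaining student to the remaining schools on her short list. By (G2) and (G3) all degrees are at least $K$. By (G1) it suffices to find a perfect matching in this graph.

If there is none, Hall's theorem gives nonempty sets $X$ of students and $Z$ of schools, with no edge between them and $|X|+|Z|=d+1$. The neighbors of $X$ then lie among $|X|-1$ schools, and those of $Z$ among $|Z|-1$ students. Let $z=\min(|X|,|Z|)$. If $z\le z_0$, there are at least $Kz$ edges between two sets of size at most $z$. But (E1) allows only $Kz/4$ such edges, plus at most $z$ from student $i$. If $z>z_0$, then $X\setminus\{i\}$ and $Z$ contradict (E2).
\end{proof}

\subsection{Incentives}\label{SS:Inc}

\begin{proof}[Proof of Theorem \ref{T:Upper}]
Fix $i\le n-a$. Let $N=M_{I\setminus\{i\}}$, and let $V$ be the set of schools vacant under $N$. Let $U^i$ be the set of unpicked schools when Round 1 is run without $i$. By induction on the turns, inserting one student into a serial dictatorship removes exactly one school from the set available at each later turn. So whatever $i$ reports, $U$ is $U^i$ with one school removed.

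\textit{A large part of $G$ that $i$ cannot disturb.} Let $Y_0$ be the set of students $j\ne i$ for whom at least one of the following holds:
\begin{enumerate}
\item $j\in R_i$;
\item $N[j]$ is on $j$'s short list;
\item $j$'s short list contains at most $2K$ schools of $U^i$;
\item $N[j]$ is on the short lists of fewer than $2K$ students of $A$.
\end{enumerate}
Put $b=|Y_0|+|V|$. We claim that
\begin{equation}\label{E:b}
\E b\le CmL^{-1/3}.
\end{equation}
We have $|V|\le me^{1-L}$, and case (1) is Theorem \ref{T:Reach}. In case (2), student $j$ beats a cutoff of $M_{I\setminus\{i,j\}}$ on her short list, as one sees by letting her apply last. This has probability at most $C\ell/L$ by Lemma \ref{L:Cut}(c).

For case (3), the set left unpicked without both $i$ and $j$ is independent of $j$'s list, has at least $a$ schools, and exceeds $U^i$ by at most one school. Each entry of $j$'s short list falls in it with conditional probability at least $(a-\ell)/(\kappa m)\ge\delta/(2\kappa)$. For case (4), each student of $A$ independently has any fixed school on her short list with probability at least $\ell/(2\kappa m)$. In both cases the count dominates a binomial variable with mean at least $5K$. By the Chernoff bound, summed over students in (3) and over schools in (4), these cases contribute at most $Cme^{-cK}$. This proves \eqref{E:b}.

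Start from $H=I\setminus(Y_0\cup\{i\})$. One at a time, delete from $H$ any student $j$ whose short list contains at most $K$ schools of $U^i\cap N[H]$, or whose school $N[j]$ is on the short lists of fewer than $K$ students of $A\cap H$. Let $H_i$ be what remains. Since $H_i$ avoids $R_i$, the matching $M$ agrees with $N$ on $H_i$ for every report of $i$. So $H_i$ satisfies (G1)--(G3), and for every report of $i$,
\begin{equation}\label{E:H}
H_i\subseteq G\qquad\text{and}\qquad N[H_i]\subseteq M[G].
\end{equation}

Let $\mathcal G_i$ be the event that $I\setminus\{i\}$ is expanding and $2b\le z_0$. By Lemma \ref{L:Exp}, \eqref{E:b} and Markov's inequality, it fails with probability at most $CL^{-1/3}/\delta\le C\delta$.

On $\mathcal G_i$ there are fewer than $b$ deletions. Otherwise let $Y$ consist of $Y_0$ and the first $b$ deleted students, and let $Z=N[Y]\cup V$. Then $|Y|\le|Z|=2b$. A deleted student $j$ satisfies neither (3) nor (4), so she accounts for at least $K$ of the pairs counted by $e(Y,Z)$. These are either pairs $(j,s)$ where $s$ is vacant or belongs to a student removed before $j$, or pairs $(j',N[j])$ where $j'$ was removed before $j$. (Students of $Y_0$ count as removed first.) No pair is used twice, so $e(Y,Z)\ge Kb$, contrary to (E1). Hence
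\begin{equation}\label{E:size}
m-|H_i|\le 2b\quad\text{on }\mathcal G_i.
\end{equation}

\textit{The schools that $i$ can obtain.} The picks of the students before $i$ do not depend on her report. For $j<i$, let $Z_j$ be the smallest subset of $\{1,\dots,i-1\}$ that contains $j$ and contains every $h<i$ who prefers the pick of a member to her own pick. Put
\[
W=\{j<i: j\notin H_i\text{ or }\rho(j)\notin N[H_i]\},\qquad X_i=\rho\Big(\bigcup_{j\in W}Z_j\Big).
\]
By \eqref{E:H} and induction, every $j<i$ with $\rho(j)\notin X_i$ is confirmed, whatever $i$ reports. Let $T_i$ be the set of the $m-i+1$ schools available at $i$'s turn. By Lemma \ref{L:Hall}, on $\mathcal G_i$ no report gives $i$ a school outside $T_i\cup X_i$.

It follows that $i$ cannot manipulate if the following three conditions hold at the true profile:
\begin{itemize}
\item[(i)] $\mathcal G_i$ holds;
\item[(ii)] $i\in G$ and $\rho(i)\in M[G]$;
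\item[(iii)] $i$ ranks no school of $X_i$ above all of $T_i$.
\end{itemize}
Indeed she is then confirmed, and she receives her favorite school in $T_i\cup X_i$.

\textit{The set $X_i$ is small.} Build $Z_j$ by revealing the lists of $h=j+1,\dots,i-1$ in order. When the set has $z$ members, $h$ joins with probability at most $\kappa z/(m-h+1)$, by \eqref{E:race}. For each integer $r\ge1$, this step multiplies the expectation of $z(z+1)\cdots(z+r-1)$ by at most
\[
1+\frac{r\kappa}{m-h+1}\le\Big(1+\frac1{m-h+1}\Big)^{r\kappa}.
\]
Put $g_i=m/(m-i+1)$ and $\gamma=2g_i^\kappa$. The product telescopes to give $\E|Z_j|^r\le r!\,g_i^{r\kappa}$, and so $\E e^{|Z_j|/\gamma}\le2$. Every real $z$ satisfies $z\le\gamma\log L+\gamma e^{z/\gamma}/L$. On $\mathcal G_i$ we have $|W|\le4b$ by \eqref{E:size}. Therefore
\[
\E\big[|X_i|1_{\mathcal G_i}\big]\le4\gamma(\log L)\,\E b+2\gamma n/L\le Cg_i^\kappa\,mL^{-1/3}\log L.
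\]
The event $\mathcal G_i$ and the sets $X_i,T_i$ are independent of $i$'s list. By \eqref{E:race}, the probability that (i) holds and (iii) fails is at most $Cg_i^{\kappa+1}L^{-1/3}\log L$.

\textit{Conclusion.} Condition (ii) fails for at most $2(m-|G|)\le2(m-|H_1|)$ students. By \eqref{E:b} and \eqref{E:size} for student $1$, and the bound on the failure of $\mathcal G_1$, their expected number is at most $C\delta n$. Also $\sum_{i\le n-a}g_i^{\kappa+1}\le m\delta^{-\kappa}$. Counting all of $A$ as manipulators, we get
\[
v\le\frac an+C\delta+C\delta^{-\kappa}L^{-1/3}\log L\le C\delta\log L,
\]
because $\delta^{\kappa+1}=L^{-1/3}$.
\end{proof}

\section{EADAM remains manipulable}\label{S:EADAM}

In this section the market is uniform and all students consent. When EADAM overrides a student's priority, the reason lies in the rest of her list and that of her rival. Lists are under the students' control, and we will see that this forces a constant share of manipulators. We establish an invariance property in \S\ref{SS:Inv}, count priority violations in \S\ref{SS:Viol}, and combine the two in \S\ref{SS:Two}.

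\subsection{Hopeless students and unsuccessful claims}\label{SS:Inv}

Call $j\in J$ {\bf removable} from $J$ if no student of $J$ prefers $M_J[j]$ to her own school under $M_J$. Such a student always exists: when applications are made one at a time, the last applicant is removable. (She is one of the hopeless students of \cite{A11}.) Starting from $J=I$, repeatedly choose a removable student $j$, assign her $M_J[j]$, and delete her from $J$. We use the following observation.

\begin{quote}
($*$) Suppose $M$ is stable and nobody prefers $M[j]$ to her own school. Then the SOSM outcome also gives $M[j]$ to $j$, and there too nobody prefers it to her own school.
\end{quote}
Indeed, by (F1) and (F2) the SOSM outcome fills $M[j]$ and is weakly better than $M$ for everyone.

If $k$ is removable from $J$, then $M_J$ restricted to $J\setminus\{k\}$ is stable. So by ($*$), any other removable student stays removable after $k$ leaves, with the same school. By induction on $|J|$, all removal orders give the same matching.

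Tang and Yu \cite{TY14} proved that EADAM with full consent is equivalent to the following procedure: run DA, delete all schools that nobody prefers to her own, together with their holders, and repeat. By (F3), the deleted schools would receive no further applications if they were kept. Their procedure is thus one of our removal orders, and the common outcome is the EADAM matching.

The next lemma is close to invariance properties noted in \cite{Ke10,Pa26}.

\begin{lemma}\label{L:Inv}
Suppose $i$ prefers $s$ to her EADAM school. If her priority at $s$ is lowered, or if $s$ is moved to the bottom of her list, then the EADAM matching does not change. Nor does anybody's SOSM rank get worse.
\end{lemma}

\begin{proof}
Fix a removal order for the original problem, and let $J$ be one of the sets that occur in it. If $i\in J$, then she prefers $s$ to $M_J[i]$ by (F3). So $M_J$ is stable in the modified problem, and the set of schools that a student prefers to her own does not grow. By ($*$), the student removed from $J$ is removable in the modified problem, with the same school. Hence the same order gives the same matching. The last claim follows from (F1) with $J=I$.
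\end{proof}

\subsection{Efficient matchings violate many priorities}\label{SS:Viol}

Put $D=\lfloor m^{1/4}\rfloor$. An {\bf $r$-violation} of a matching is a triple $(i,j,s)$ such that $j$ holds $s$, the priority of $i$ at $s$ is violated, both students have $s$ among their first $r$ choices, and $j$'s SOSM school is among her first $D$ choices.

\begin{lemma}\label{L:Viol}
There are absolute constants $r$ and $\eta>0$ such that, in the uniform market with $L$ large, with probability at least $1/2$ every efficient matching has at least $\eta n$ $r$-violations.
\end{lemma}

\begin{proof}
First we show that efficient matchings give most students good ranks, by an argument of \cite{OZAZ}. In an efficient matching the students can be ordered so that nobody envies a later student. Suppose more than $\varepsilon n$ students miss their first $r$ choices, and let $z=\lfloor\varepsilon n/2\rfloor$. Then the first $z$ of them have none of the schools of the last $z$ among their first $r$ choices. Such sets of students and schools exist with probability at most $2^{n+m}(1-z/m)^{rz}$. For fixed $\varepsilon$ and $r=r(\varepsilon):=\lceil54/\varepsilon^2\rceil$, this tends to zero as $L\to\infty$. Put $r_0=r(1/4)$.

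Next we compare DA on $I$ with DA on $I\setminus Y$, for any set $Y$. By induction on $t$, every application made by round $t$ in the smaller problem is made by round $t$ in the larger one. So the larger problem has at least as many occupied schools after each round, and at most $|Y|$ more applicants in each round. In $t$ rounds it has at most $t|Y|$ additional applications.

Apply Lemma \ref{L:Cut}(c) to $J=I\setminus\{j\}$, with a constant $\lambda\ge\lambda_0$ so large that $Cr_0/\lambda\le1/16$. With probability at least $15/16$, each of $j$'s first $r_0$ choices has a better applicant than $j$ after $\lceil e^{\lambda/2}\rceil$ rounds. By the comparison above, this remains true when $j$ takes part. She then makes more than $r_0$ applications within $T=\lceil e^{\lambda/2}\rceil+r_0$ rounds.

Put $r=r(1/(16T))$. By Lemma \ref{L:Cut}(a), the expected number of students with SOSM rank above $D$ is at most $mL/D=o(n)$. Using Markov's inequality, we conclude that for large $L$ the following hold together with probability at least $1/2$.
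\begin{itemize}
\item At most $n/4$ students make at most $r_0$ applications in the first $T$ rounds of DA on $I$.
\item At most $n/(16T)$ students have SOSM rank above $D$.
\item In every efficient matching, at most $n/4$ students have rank above $r_0$ and at most $n/(16T)$ have rank above $r$.
\end{itemize}

Assume these, and let $M$ be efficient. Let $Y_1$ be the set of students with rank above $r$ under $M$ or above $D$ under SOSM. Then $|Y_1|\le n/(8T)$. Let $Y_2$ be the set of other students whose priority is violated at a school held by a student outside $Y_1$. Each student of $Y_2$ gives an $r$-violation.

Put $Y=Y_1\cup Y_2$. The matching $M$ is stable in the problem consisting of the students $I\setminus Y$ and their schools. By (F1) and (F3), $M_{I\setminus Y}$ is weakly better than $M$ for these students. So at least $3n/4-|Y|$ of them make at most $r_0$ applications in DA on $I\setminus Y$. At least $n/2-|Y|$ of those make more than $r_0$ applications in the first $T$ rounds on $I$. Hence $n/2-|Y|\le T|Y|$. It follows that $|Y|\ge n/(4T)$ and $|Y_2|\ge n/(8T)$.
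\end{proof}

\subsection{Two students with the same first choice}\label{SS:Two}

\begin{proof}[Proof of Theorem \ref{T:EADAM}]
For bounded $L$ the claim follows from Theorem \ref{T:Lower}, so let $L$ be large. Fix a school $s$. Let $\Pr'$ denote probability conditional on the event that students $1$ and $2$ both rank $s$ first and $u(1,s)<u(2,s)$. Let $\mathcal W$ be the event that EADAM gives $s$ to student $2$. Let $\mathcal W_D$ be the event that, in addition, her SOSM rank is at most $D$.

\textit{The lower priority wins with constant probability.} Suppose $(1,2,s)$ is an $r$-violation of the EADAM matching. On both students' lists, move the schools above $s$ to the bottom, one at a time and in order. By Lemma \ref{L:Inv}, the new profile lies in $\mathcal W_D$. For fixed positions of $s$ on the two lists, this map is a bijection onto the profiles in which both rank $s$ first, and it preserves probability. So the expected number of $r$-violations is at most
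\[ n^2m\cdot r^2\cdot\frac1{2m^2}\,{\Pr}'(\mathcal W_D)\le \frac{nr^2}2\,{\Pr}'(\mathcal W_D). \]
By Lemma \ref{L:Viol}, $\Pr'(\mathcal W_D)\ge p:=\eta/r^2$.

\textit{Winning is antisymmetric.} A student's {\bf type} consists of her list and her scores at the schools other than $s$. Let $x$ and $y$ be the types of students $1$ and $2$. Let $\omega$ consist of everything else, including $u(1,s)$ and $u(2,s)$. Given $\omega$, the types $x$ and $y$ are independent and identically distributed.

We claim that $\mathcal W$ cannot hold at both $(\omega,x,y)$ and $(\omega,y,x)$. Suppose it does. In the first problem the student of type $y$ gets $s$. Lower her rival's priority at $s$ to the place immediately below hers. In the second problem the student of type $x$ gets $s$. Lower her rival's priority at $s$ to the place immediately above hers. By Lemma \ref{L:Inv}, neither winner changes. But the two problems are now identical up to the names of the two students, which EADAM ignores. This is a contradiction.

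Let $\mathcal X_\omega$ be the set of types $x$ with $\Pr'(\mathcal W_D\mid\omega,x)\ge p/2$. Then $\Pr'(x\in\mathcal X_\omega)\ge p/2$. By the claim and Jensen's inequality,
\begin{equation}\label{E:lose}
{\Pr}'(x,y\in\mathcal X_\omega\text{ and not }\mathcal W)\ge\tfrac12\,{\Pr}'(x,y\in\mathcal X_\omega)\ge p^2/8.
\end{equation}

\textit{If $x\in\mathcal X_\omega$, student $2$ can usually obtain $s$.} She cannot choose her scores, so this needs an argument. Fix $\omega$ and $x\in\mathcal X_\omega$. Let $w$ be her vector of scores at the schools other than $s$. Let $f(w)$ be the proportion of lists beginning with $s$ for which $\mathcal W_D$ holds. Then $\E f\ge p/2$.

For a fixed list, $\mathcal W_D$ depends on $w$ only through her first $D$ choices. Indeed, the scores there decide whether DA on $I$ places her among them. If it does, then by (F3) she applies nowhere else in any of the runs $M_J$. Two independent random lists share a school in positions $2,\dots,D$ with probability at most $D^2/(m-1)$. If they share none, the corresponding events are independent. So $\operatorname{Var}f\le D^2/(m-1)$, and Chebyshev's inequality gives
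\[ \Pr(f(w)=0)\le\frac{4D^2}{p^2(m-1)}, \]
which tends to zero as $L\to\infty$.

If $f(w)>0$ and $\mathcal W$ fails, then student $2$ misses her first choice when truthful and gets it with some other list. By \eqref{E:lose}, she can therefore manipulate with $\Pr'$-probability at least $p^2/9$.

\textit{Counting.} Let $d_j$ be the number of other students with the same first choice as $j$, and let $\chi_j$ be the indicator that $j$ can manipulate. Summing the last bound over ordered pairs of students gives
\[ \E\sum_jd_j\chi_j\ge\frac{n(n-1)}{2m}\cdot\frac{p^2}9\ge cn. \]
Also $\E\sum_jd_j^2\le2n$. The Cauchy--Schwarz inequality now gives $\E\sum_j\chi_j\ge c^2n/2$.
\end{proof}

\section{Conclusion}

In regular random markets with a vanishing share of spare seats, a district can have exact efficiency and the SOSM guarantee while leaving almost no student a profitable lie. This requires a deliberate choice among the outcomes of TADAM. Our mechanism settles most contests for a school by an order that students cannot affect. EADAM lets them depend on the students' lists, and in uniform markets it remains manipulable by a constant share. When spare seats are a fixed positive share of all seats, every efficient improvement has this defect.

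The results have limits. They concern one-seat schools, at least as many seats as students, and independent lotteries. The upper bound is asymptotic and says little about districts of realistic size. The lower bounds use complete information, so they are consistent with the results on truth-telling under symmetric information. Finally, the exponents do not match. In the balanced uniform market the least share of manipulators lies between $c(\log n)^{-3}$ and $(\log n)^{-1/6+o(1)}$, and we do not know the true exponent.

\appendix
\section{Proofs of Lemmas \ref{L:Cut}(b) and \ref{L:Exp}}

\subsection{The sum of the cutoffs}

Put $T=\lceil e^{\lambda/2}\rceil$ and $t_0=\lfloor m\lambda/4\rfloor$. Since $\lambda\le L$, we have $m\ge e^{\lambda-1}$ and $m-|J|\le2me^{1-\lambda}$.

We generate the applications of each round one at a time, from independent {\bf trials} $(\sigma_t,u_t,w_t)$ that are uniform on $S\times[0,1]^2$. Let $p(s)$ be the conditional probability that $s$ comes next for the student about to apply. She uses the next trial if $w_t\le p(\sigma_t)/\max_sp(s)$, and then applies to $\sigma_t$ with score $u_t$. Otherwise she discards it and tries again. This gives the correct distribution. Call a trial a {\bf repeat} if she has already applied to $\sigma_t$. A trial with $w_t\le1/\kappa$ is used unless it is a repeat.

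Let $\mathcal B$ be the event that the first $T$ rounds consume fewer than $t_0$ trials. The number of students who are not held never increases. So on $\mathcal B$ it is at most $t_0/T$ after round $T$, and at most $2me^{1-\lambda}+m\lambda e^{-\lambda/2}/4$ schools are then vacant. On the other hand, on $\mathcal B$ every school missing from $\sigma_1,\dots,\sigma_{t_0}$ is vacant. The number of missing schools has mean $m(1-1/m)^{t_0}\ge me^{-\lambda/4}/2$, and its variance is at most its mean. For large $\lambda$, Chebyshev's inequality gives
\[ \Pr(\mathcal B)\le8e^{\lambda/4}/m\le Ce^{-3\lambda/4}. \]

Let $X$ be the number of schools that occur in a repeat among the first $t_0$ trials, within the first $T$ rounds. Each such trial is a repeat with probability at most $T/m$. Hence
\[ \E X^2\le m\,\E X\le t_0T\le Cm^2\lambda e^{-\lambda/2}. \]

Let $\bar\theta_s$ be the least $u_t$ among the trials $t\le t_0$ with $\sigma_t=s$ and $w_t\le1/\kappa$, or $1$ if there are none. Then $\Pr(\bar\theta_s>y)\le e^{-yt_0/(\kappa m)}$, so $\E\bar\theta_s^2\le C/\lambda^2$. Outside $\mathcal B$, all but $X$ schools have cutoff at most $\bar\theta_s$ after round $T$. Therefore
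\[ \Theta\le\sum_s\bar\theta_s+X+m1_{\mathcal B}, \]
and each of the three terms has second moment at most $Cm^2/\lambda^2$. \qed

\subsection{Expansion of the short lists}

For (E1) it suffices to consider $|X|=|Z|=z\le z_0$. Each short list entry falls in $Z$ with conditional probability at most $2\kappa z/m$. So $e(X,Z)$ is dominated by a binomial variable with mean $2\kappa z^2\ell/m$. Since $K\ge\delta\ell/(11\kappa)$,
\[
\Pr\big(e(X,Z)>Kz/4\big)\le\Big(\frac{8e\kappa z\ell}{Km}\Big)^{Kz/4}\le q^{Kz/4},\qquad\text{where } q=\frac{240\kappa^2z}{\delta m}\le\frac12 .
\]
There are at most $(em/z)^{2z}\le(C/(\delta q))^{2z}$ pairs $X,Z$. So (E1) fails with probability at most
\[ \sum_{z\ge1}\big(C\delta^{-2}\,2^{-K/4}\big)^z\le1/L, \]
because $K\ge cL^{1/3}$.

For (E2), fixed sets of size $z_0$ have $e(X,Z)=0$ with probability at most $(1-z_0/(\kappa m))^{\ell z_0}$. So (E2) fails with probability at most
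\[ \exp\Big(z_0\Big[2\log\frac{em}{z_0}-\frac{\ell z_0}{\kappa m}\Big]\Big)\le1/L, \]
because $\ell z_0/m\ge cL^{1/3}$ and $\log(em/z_0)\le C\log L$. \qed

\end{document}
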